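# Three Worlds from One Inequality: A Short Proof for Baseline-Protected Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Duet algorithm of Hu, Cai and Vlatakis-Gkaragkounis has logarithmic regret to a baseline, near-$\sqrt T$ adversarial regret, and polylogarithmic stochastic regret in combinatorial semi-bandits. We give a short, self-contained proof of their theorem, with the algorithm and the assumptions unchanged. A single one-round inequality covers both base learners and both loss regimes, and we sum it along the actual run. No concentration inequality, maximal inequality, or continuation of a stopped learner is needed. The bounds also improve: from $O(\sqrt T\log^3T)$ to $O(\sqrt T\log^2T)$ against an adversary, and from $O(\log^4T)$ to $O(\log T\,(\log\log T)^2)$ under stochastic losses.

## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly chooses a feasible set of arms, pays their total loss, and sees the loss of each chosen arm. Zimmert et al. (2019) showed that one algorithm can have $O(\sqrt T)$ regret against an adversary and $O(\log T)$ regret under i.i.d. losses. When the learner replaces an existing rule, called the *baseline*, it should also lose very little relative to that rule.

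Hu et al. (2026b) meet all three requirements with Duet. This algorithm mixes the baseline with one of two follow-the-regularized-leader (FTRL) learners and restarts when an empirical test fires. The tests compare with the empirically best action at a data-dependent time. To control this comparison, their proof establishes four bounds, one for each learner in each regime, and then transfers them to random starting times. This suggests the following question.

> *Can a single inequality about a single round handle both learners, both regimes, and all the restarts?*

**Contributions in the context of related work.** We show that it can.

**Theorem (informal version of Theorem 1 and Corollary 2).** *If the baseline covers every arm, Duet has expected regret (i) $O(\log T)$ to the baseline, (ii) $O(\sqrt T\log^2T)$ to every fixed action against a non-anticipating adversary, and (iii) $O(\log T\,(\log\log T)^2)$ under i.i.d. losses with a unique optimal action.*

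Table 1 compares our argument with that of Hu et al. (2026b), the only earlier proof we know of.

| | Hu et al. (2026b) | This paper |
|---|---|---|
| Entropy learner | Second moments, Freedman's and Ville's inequalities, stopped variance bound | Lemma 4 |
| Hybrid learner | Fenchel conjugates, local Hessian bounds, self-bounding | Lemma 4 |
| Restarts | Continued runs, conditioning at stopping times | Tower property at fixed rounds |
| Baseline regret | $O(\log T)$ | Same bound |
| Adversarial regret | $O(\sqrt T\log^3T)$ | $O(\sqrt T\log^2T)$ |
| Stochastic regret | $O(\log^4T)$ | $O(\log T\,(\log\log T)^2)$ |

*Table 1: Two analyses of the same algorithm. Only the dependence on $T$ is shown.*

The proof draws on two lines of work. The first is phased mixing with a baseline, introduced by Even-Dar et al. (2008), carried to bandit feedback by Müller et al. (2025), and made adaptive to stochastic losses by Hu et al. (2026a,b). Our Lemma 1 is a condensed form of the accounting in Hu et al. (2026b). We also take from that paper the idea of dominating empirical regret by a sum of nonnegative terms, which is how it treats the hybrid learner.

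The second is self-bounding analysis (Gaillard et al., 2014; Wei and Luo, 2018; Zimmert and Seldin, 2021). Amir et al. (2020), Ito (2021), and Ito et al. (2022) apply it to exponential weights, and we follow them in bounding the entropy by the mass outside one action. Using different parts of the hybrid regularizer for small and large coordinates is due to Zimmert et al. (2019). Lemma 4 is a per-round analogue of the global self-bounding condition of Dann et al. (2023a). Lee and Orabona (2025) simplify the analysis of Tsallis-INF in a similar spirit, by removing Fenchel conjugates.

### 1.1 Key idea and technical contributions: one charge per round

We give each round a charge $c_t\ge0$, the sum of its FTRL penalty and stability terms. On every run, the charges of a phase dominate its empirical regret. Fix any action, and let $p_t$ be the mass that the base learner puts elsewhere. On the $n$th round of a phase, both learners satisfy
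$$\mathbb E[c_t\mid\text{past}]\le\varepsilon p_t+\frac{65K}{\varepsilon n},$$
where $K$ depends on the action set and the baseline, and $\varepsilon$ is a free parameter. For both learners, the stability term is bounded by completing the same square.

Taking $\varepsilon$ of order $T^{-1/2}$, up to a logarithm, handles the adversary. Taking $\varepsilon$ equal to half the gap handles stochastic losses. Finally, once Duet's budget is large enough, the expected costs of its successive stages decrease geometrically. This makes up for the slack in using one inequality for all four cases.

*Organization.* Sections 2 and 3 state the model, the algorithm, and the results. Section 4 contains the complete proof, and Section 5 discusses its scope.

## 2 Setting and objectives

We use the model of Hu et al. (2026b).

**Actions.** The action set is $\mathcal X\subseteq\{0,1\}^d$. Put $N=|\mathcal X|$, $m=\max_{X\in\mathcal X}\|X\|_1$, and $\mathcal P=\operatorname{conv}(\mathcal X)$. All regrets vanish if $N=1$ or $T=0$, so let $N\ge2$ and $T\ge1$.

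**Protocol.** In round $t$ the learner announces a distribution $q_t$ on $\mathcal X$, with mean $x_t\in\mathcal P$, and the environment chooses $\ell_t\in[0,1]^d$. The learner uses a fresh seed $\xi_t$ to draw $X_t\sim q_t$, pays $\langle X_t,\ell_t\rangle$, and sees $\ell_{t,i}$ whenever $X_{t,i}=1$. A known $L\in(0,m]$ bounds $\langle X,\ell_t\rangle$ for all $X$ and $t$.

**Histories.** Let $\mathcal F_t$ be generated by $(\ell_r,\xi_r)_{r\le t}$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The learner's state at the start of round $t$ is $\mathcal F_{t-1}$-measurable. Let $\mathcal G_t\supseteq\mathcal F_{t-1}$ be the information available before the draw.

**Assumption 1 (Non-anticipating losses).** $\mathbb P(X_{t,i}=1\mid\mathcal G_t,\ell_t)=x_{t,i}$ for all $t$ and $i$.

**Baseline.** The baseline is a known distribution $q^c$ on $\mathcal X$, with mean $x^c$.

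**Assumption 2 (Coverage).** $\delta:=\min_ix_i^c>0$.

Note that $\delta\le1$ and $d\delta\le\|x^c\|_1\le m$.

**Regret.** For a fixed $x\in\mathcal P$, let $\mathcal R_T(x)=\mathbb E\sum_{t=1}^T\langle X_t-x,\ell_t\rangle$.

**Stochastic regime.** The last two assumptions are used only for the gap-dependent bounds.

**Assumption 3 (I.i.d. losses).** The vectors $\ell_t$ are i.i.d. with mean $\bar\ell$, and independent of the i.i.d. seeds.

**Assumption 4 (Unique optimum).** Some $X^\star\in\mathcal X$ has $\Delta:=\min_{X\ne X^\star}\langle X-X^\star,\bar\ell\rangle>0$.

Necessarily $\Delta\le m$. Throughout, we write
$$\Lambda=\log(eN),\qquad K=\frac{m^2\Lambda}{\delta},\qquad J=3+\Big\lceil\log_2\frac{2mT}{L\delta}\Big\rceil .$$
Since $L\delta\le m$, we have $J\ge4$ and $J\ge\log(eT)$. The letter $C$ denotes universal constants.

## 3 Our results

### 3.1 The Duet mixing scheme

We recall Algorithm 1 of Hu et al. (2026b). Play is divided into *stages* $s=1,2,\dots$ with budgets $R_s=2^sL$. Stage $s$ is divided into at most $s+1$ *phases*, and its $k$th phase has weight $\alpha=2^{k-1-s}$. A phase is *mixed* if $\alpha\le1/2$ and *pure* if $\alpha=1$. Initially $s=k=1$.

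Every phase starts a new base learner. In round $t$, this learner proposes a distribution $\hat q_t$ with mean $b_t$. Duet plays and estimates according to
$$q_t=\alpha\hat q_t+(1-\alpha)q^c,\qquad x_t=\alpha b_t+(1-\alpha)x^c,\qquad \hat\ell_{t,i}=\frac{X_{t,i}\ell_{t,i}}{x_{t,i}}.$$

**The empirical tests.** For a set $I$ of rounds, define
$$U_I=\Big[\max_{x\in\mathcal P}\sum_{t\in I}\langle b_t-x,\hat\ell_t\rangle\Big]_+,\qquad G_I=\max_{x\in\mathcal P}\sum_{t\in I}\langle x^c-x,\hat\ell_t\rangle .$$
After each round, let $I$ consist of the rounds played so far in the current phase.

- **Budget test.** If $U_I>R_s$, move to the first phase of stage $s+1$.
- **Weight test.** If the budget test does not fire, $\alpha<1$, and $G_I>4R_s$, move to phase $k+1$.

If neither test fires, the phase continues. Let $n=n_t\ge1$ be the position of round $t$ within its phase. In the two updates below, $r$ ranges over the $n-1$ earlier rounds of that phase.

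**Mixed phases.** The base learner is entropy-FTRL:
$$\hat q_t(X)\propto\exp\Big(-\eta_n\sum_r\langle X,\hat\ell_r\rangle\Big),\qquad \eta_n=\frac1m\sqrt{\frac{\delta\Lambda}{2n}}.$$
In these phases $x_{t,i}\ge\delta/2$, so $\hat\ell_{t,i}\le2/\delta$.

**Pure phases.** Extend each action $X$ by $m$ dummy coordinates, of which exactly the first $m-\|X\|_1$ equal one. Then delete every coordinate that is constant over all actions. The resulting vectors $X^0$ are distinct, and all have the same number $m_0\le m$ of ones. Let $\mathcal Q$ be their convex hull. Obtain $\hat g_r$ from $\hat\ell_r$ by appending $m$ zeros and deleting the same coordinates. The base learner is the hybrid-FTRL of Zimmert et al. (2019):
$$z_n=\arg\min_{z\in\mathcal Q}\Big\{\sum_r\langle z,\hat g_r-\mathbf 1\rangle+\sqrt n\,\Psi(z)\Big\},\qquad \Psi(z)=\sum_i\big[-\sqrt{z_i}+(1-z_i)\log(1-z_i)\big].$$
A fixed measurable rule selects $\hat q_t$ with $\sum_X\hat q_t(X)X^0=z_n$.

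The minimizer is unique by strict convexity, and $0<z_{n,i}<1$. Indeed, the average of the vectors $X^0$ lies in the open unit cube. From any point with a coordinate in $\{0,1\}$, the objective has slope $-\infty$ towards this average. By coverage, a deleted original arm belongs to every action. Hence $x_{t,i}>0$ for every arm in pure phases too.

### 3.2 Main guarantees

**Theorem 1 (Joint guarantees).** *Under Assumptions 1 and 2, Duet satisfies the following at every deterministic horizon $T\ge1$.*

*(i) Baseline protection:* $\ \mathcal R_T(x^c)\le2LJ$.

*(ii) Adversarial learning:* $\ \sup_{x\in\mathcal P}\mathcal R_T(x)\le CmJ^2\sqrt{T\log(eN)/\delta}$.

*(iii) Stochastic adaptivity: if Assumptions 3 and 4 also hold,*
$$\sup_{x\in\mathcal P}\mathcal R_T(x)\le C\,\frac{m^2}{\delta\Delta}\,J^3\log(eN).$$

*The algorithm uses neither $T$, nor $\Delta$, nor the type of environment.*

**Remark (Reading the guarantees).** Theorem 1 of Hu et al. (2026b) has the same part (i). Its bounds in (ii) and (iii) are
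$$CmJ^3\sqrt{T\log(eN)/\delta}+CLJ^2\qquad\text{and}\qquad C\frac{m^2}{\delta\Delta}J^3\big[\log(eN)+\log(eT)\big]+CLJ^2.$$
The statement above therefore implies theirs for all values of the parameters.

A few more lines give a sharper dependence on $T$. They are not needed for Theorem 1.

**Corollary 2.** *Under Assumptions 1–4, with $M=K\log(eT)/\Delta$,*
$$\sup_{x\in\mathcal P}\mathcal R_T(x)\le CM\log^2(2M/L).$$

## 4 Why one inequality suffices

Fix $T$ and cut the run off after round $T$. Let $\mathcal T_s$ be the set of rounds in stage $s$, and call the stage *reached* if this set is nonempty. Put
$$\pi_s=\mathbb P(\mathcal T_s\ne\emptyset),\qquad V_s=\sum_{\text{phases }I\text{ of stage }s}U_I .$$
Assumption 1 and the tower property give
$$\mathbb E_{t-1}\hat\ell_{t,i}=\mathbb E_{t-1}\ell_{t,i}\le1,\qquad \mathcal R_T(x)=\mathbb E\sum_{t=1}^T\langle x_t-x,\hat\ell_t\rangle .\tag{4.1}$$

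Section 4.1 reduces regret to the probabilities $\pi_s$. Sections 4.2 and 4.3 prove the one-round inequality, and Section 4.4 uses it to bound these probabilities.

### 4.1 The tests bound the cost of every stage

**Lemma 1 (Accounting).** *On every run, each reached stage $s$ satisfies $s+1\le J$ and $V_s\le2mT/\delta$. Moreover, for all $x\in\mathcal P$,*
$$\sum_{t\in\mathcal T_s}\langle x_t-x,\hat\ell_t\rangle\le4(s+1)R_s,\qquad \sum_{t\in\mathcal T_s}\langle x_t-x^c,\hat\ell_t\rangle\le2L .$$

*Proof.* In a mixed round, $\langle b_t,\hat\ell_t\rangle\le2m/\delta$. In a pure round, $\langle b_t,\hat\ell_t\rangle=\langle X_t,\ell_t\rangle\le m$. The estimates are nonnegative, so $V_s\le2mT/\delta$. If stage $s\ge2$ is reached, then $2^{s-1}L<V_{s-1}\le2mT/\delta$, which gives $s+1\le J$. For $s=1$, use $J\ge4$.

Let $I$ be the $k$th phase of stage $s$, so that $\alpha R_s=2^{k-1}L$. Its last round contributes
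$$\langle x_t-x,\hat\ell_t\rangle\le\langle x_t,\hat\ell_t\rangle=\langle X_t,\ell_t\rangle\le L\le\alpha R_s.$$
No test fired earlier in the phase. Splitting $x_t-x=\alpha(b_t-x)+(1-\alpha)(x^c-x)$ on the earlier rounds therefore gives
$$\sum_{t\in I}\langle x_t-x,\hat\ell_t\rangle\le\alpha R_s+4(1-\alpha)R_s+\alpha R_s\le4R_s .$$
Summing over at most $s+1$ phases proves the first inequality.

For $x=x^c$ the middle term is absent, so phase $k$ costs at most $2\alpha R_s=2^kL$. If the phase ends by the weight test, then $U_I\le R_s$ and $G_I>4R_s$, and its cost is
$$\alpha\sum_{t\in I}\langle b_t-x^c,\hat\ell_t\rangle\le\alpha(U_I-G_I)\le-3\alpha R_s\le-2^kL .$$
Every phase of a stage except possibly the last ends this way. A stage with $k$ phases thus costs at most $2^kL-\sum_{j=1}^{k-1}2^jL=2L$. ∎

### 4.2 Nonnegative charges cover empirical regret

Within a phase, both learners have the form
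$$z_n=\arg\min_{z\in Z}\big\{\langle z,h_1+\dots+h_{n-1}\rangle-\beta_n\Gamma(z)\big\},$$
where $\Gamma\ge0$ is concave and $h_n\ge0$. With $t$ denoting the $n$th round of the phase, the data are as follows.

| | Mixed phase | Pure phase |
|---|---|---|
| $Z$ | distributions on $\mathcal X$ | $\mathcal Q$ |
| point $e_X$ representing $X$ | point mass at $X$ | $X^0$ |
| $h_n$ | $(\langle X,\hat\ell_t\rangle)_{X\in\mathcal X}$ | $\hat g_t$ |
| $\Gamma(z)$ | $-\sum_Xz_X\log z_X$ | $\sum_i[\sqrt{z_i}-z_i-(1-z_i)\log(1-z_i)]$ |
| $\beta_n$ | $1/\eta_n=\sqrt{2Kn}/\Lambda$ | $\sqrt n$ |

In the pure column we used that $\sum_iz_i$ is constant on $\mathcal Q$, so adding a multiple of it does not move the minimizer. In both columns,
$$\langle z_n-e_X,h_n\rangle=\langle b_t-X,\hat\ell_t\rangle,\qquad \langle z_n,h_n\rangle\le\langle b_t,\hat\ell_t\rangle .\tag{4.2}$$
For a pure phase, this holds because dummy coordinates have estimate zero, while $b_t$ and $X$ agree on deleted arms.

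Let $D(w,z)=\Gamma(z)-\Gamma(w)+\langle\nabla\Gamma(z),w-z\rangle\ge0$ be the Bregman divergence of $-\Gamma$. It is defined at $z=z_n$, whose coordinates lie in $(0,1)$. The *charge* of round $t$ is
$$c_t=\underbrace{\frac{\beta_n}{n}\Gamma(z_n)}_{\text{penalty }P_t}+\underbrace{\max_{w\in Z}\big\{\langle z_n-w,h_n\rangle-\beta_nD(w,z_n)\big\}}_{\text{stability }S_t}.$$
Both terms are nonnegative; for the second, take $w=z_n$. The next lemma is the standard FTRL decomposition (see Lattimore and Szepesvári, 2020, Chapter 28; Dann et al., 2023b, Lemma 18).

**Lemma 2 (Charges).** *On every run, every phase $I$ satisfies $U_I\le\sum_{t\in I}c_t$.*

*Proof.* Put $H_n=h_1+\dots+h_n$ and $F_n=\min_{w\in Z}\{\langle w,H_n\rangle-\beta_n\Gamma(w)\}$, with $\beta_0=F_0=0$. Since $\beta_n$ is proportional to $\sqrt n$, we have $\beta_n-\beta_{n-1}\le\beta_n/n$. First-order optimality of $z_n$ gives, for every $w\in Z$,
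$$\begin{aligned}\langle w,H_{n-1}\rangle-\beta_n\Gamma(w)&\ge\langle z_n,H_{n-1}\rangle-\beta_n\Gamma(z_n)+\beta_nD(w,z_n)\\&\ge F_{n-1}-P_t+\beta_nD(w,z_n).\end{aligned}$$
Add $\langle w,h_n\rangle$ and minimize over $w$ to get $F_n\ge F_{n-1}+\langle z_n,h_n\rangle-c_t$. Sum over the phase and use $F_{|I|}\le\langle e_X,H_{|I|}\rangle$. By (4.2),
$$\sum_{t\in I}\langle b_t-X,\hat\ell_t\rangle\le\sum_{t\in I}c_t\qquad\text{for every }X\in\mathcal X.$$
The right side is nonnegative and does not depend on $X$, so it bounds $U_I$. ∎

### 4.3 Both learners obey the same one-round bound

We need three scalar facts. The first is the classical comparison between relative entropy and Hellinger distance.

**Lemma 3.** *Let $u>0$, $v\ge0$, $\gamma>0$, and $a\le\gamma/2$. Then*
$$\operatorname{kl}(v,u):=v\log(v/u)-v+u\ge(\sqrt v-\sqrt u)^2,\tag{4.3}$$
$$a(v-u)-\gamma(\sqrt v-\sqrt u)^2\le2a^2u/\gamma,\tag{4.4}$$
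$$-\tfrac12v\log v\le\sqrt v-v\le\sqrt{\min\{v,1-v\}}\qquad\text{if }v\le1 .\tag{4.5}$$

*Proof.* For $v>0$, we have $v\log(v/u)=-2v\log\sqrt{u/v}\ge2v-2\sqrt{uv}$. This gives (4.3), which is an equality at $v=0$. With $y=\sqrt v-\sqrt u$, the left side of (4.4) is
$$2a\sqrt u\,y-(\gamma-a)y^2\le2a\sqrt u\,y-\gamma y^2/2\le2a^2u/\gamma.$$
The first inequality in (4.5) is (4.3) at $u=1$. The second follows from $\sqrt v-v\le\min\{\sqrt v,1-v\}$. ∎

**Lemma 4 (One-round inequality).** *Fix any $Y\in\mathcal X$ and put $p_t=1-\hat q_t(Y)$. Under Assumptions 1 and 2, for every round $t$ and every $\varepsilon\in(0,m]$,*
$$\mathbb E_{t-1}c_t\le\varepsilon p_t+\frac{65K}{\varepsilon n_t}.$$

> **Role.** This lemma replaces the four stopped-phase bounds of Hu et al. (2026b). **Proof idea.** Inequality (4.5) bounds each penalty. Inequalities (4.3) and (4.4) bound each stability term, one coordinate at a time.

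*Proof.* Write $n,p,z,h,\beta$ for $n_t,p_t,z_n,h_n,\beta_n$. The phase type and all these quantities except $h$ are $\mathcal F_{t-1}$-measurable. We show that
$$P_t\le6\sqrt{Kp/n},\qquad \mathbb E_{t-1}S_t\le8\sqrt{Kp/n}+\frac{16K}{mn}.\tag{4.6}$$
The lemma follows, because $14\sqrt{Kp/n}\le\varepsilon p+49K/(\varepsilon n)$ and $\varepsilon\le m$.

*Early rounds.* Since $w$, $h$, and $D$ are nonnegative, $S_t\le\langle z,h\rangle$. Hence $\mathbb E_{t-1}S_t\le m$ by (4.1) and (4.2). If $n\le16\Lambda/\delta$, this is at most $16K/(mn)$. When bounding $S_t$, we may therefore assume $n>16\Lambda/\delta$.

*Mixed rounds.* Given $p$, the entropy is largest when the mass outside $Y$ is spread uniformly. By (4.5),
$$\Gamma(z)\le-(1-p)\log(1-p)-p\log p+p\log N\le4\sqrt p+p\log N\le4\Lambda\sqrt p .$$
Thus $P_t\le4\sqrt{2Kp/n}\le6\sqrt{Kp/n}$.

For the stability term, $D(w,z)=\sum_X\operatorname{kl}(w_X,z_X)$. Since $w$ and $z$ both sum to one,
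$$\langle z-w,h\rangle=\sum_X(h_Y-h_X)(w_X-z_X).$$
The lower bound on $n$ gives $\beta\ge4m/\delta$, so $0\le h_X\le2m/\delta\le\beta/2$ for all $X$. Apply (4.3), and then (4.4) with $a=h_Y-h_X$ and $\gamma=\beta$:
$$S_t\le\frac2\beta\sum_Xz_X(h_Y-h_X)^2\le\frac2\beta\sum_{X\ne Y}z_X(h_Y^2+h_X^2).$$
By (4.1), $\mathbb E_{t-1}h_X^2\le(2m/\delta)\,m=2K/\Lambda$ for all $X$. Therefore
$$\mathbb E_{t-1}S_t\le\frac{8Kp}{\beta\Lambda}=\frac{8Kp}{\sqrt{2Kn}}\le8\sqrt{Kp/n}.$$

*Pure rounds.* Put $\mu_i=\min\{z_i,1-z_i\}$. Since $Y^0$ is binary and $z=\sum_X\hat q_t(X)X^0$, we have $\sum_i\mu_i\le\|z-Y^0\|_1\le2mp$. There are at most $d+m\le2m/\delta$ coordinates, so Cauchy–Schwarz gives
$$\sum_i\sqrt{\mu_i}\le\sqrt{4m^2p/\delta}\le2\sqrt{Kp}.\tag{4.7}$$
Applying (4.5) at $z_i$ and at $1-z_i$ gives $\Gamma(z)\le3\sum_i\sqrt{\mu_i}$. Thus $P_t\le6\sqrt{Kp/n}$.

The expression maximized in $S_t$ is
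$$\sum_i\Big[h_i(z_i-w_i)-\frac{\beta}{2\sqrt{z_i}}(\sqrt{w_i}-\sqrt{z_i})^2-\beta\operatorname{kl}(1-w_i,1-z_i)\Big].$$
On an original arm $z_i=x_{t,i}$, and on a dummy coordinate $h_i=0$. So $0\le h_i\le1/z_i$, and (4.1) gives $\mathbb E_{t-1}h_i^2\le1/z_i$. We bound the $i$th summand uniformly in $w$.

- If $z_i\le1/2$, drop the last term. Apply (4.4) with $(v,u)=(w_i,z_i)$, $a=-h_i$, and $\gamma=\beta/(2\sqrt{z_i})$. The summand is at most $4z_i^{3/2}h_i^2/\beta$, whose conditional mean is at most $4\sqrt{z_i}/\beta$.
- If $z_i>1/2$, drop the middle term. Here $h_i\le2\le\beta/2$, because $n>16$. Apply (4.3) and (4.4) with $(v,u)=(1-w_i,1-z_i)$, $a=h_i$, and $\gamma=\beta$. The summand is at most $2(1-z_i)h_i^2/\beta$, whose conditional mean is at most $4(1-z_i)/\beta$.

In both cases the conditional mean is at most $4\sqrt{\mu_i/n}$. By (4.7), $\mathbb E_{t-1}S_t\le8\sqrt{Kp/n}$, which completes (4.6). ∎

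### 4.4 Stage probabilities turn the bound into three guarantees

*Proof of Theorem 1.* Fewer than $J$ stages are reached. Lemma 1 and (4.1) thus give part (i), and also
$$\mathcal R_T(x)\le4\sum_s(s+1)R_s\pi_s\le4J\sum_sR_s\pi_s\qquad(x\in\mathcal P).\tag{4.8}$$

**Step 1: sum the charges of one stage.** For each fixed $t\le T$, the event $\{t\in\mathcal T_s\}$ belongs to $\mathcal F_{t-1}$. Lemma 2 and the tower property give
$$\mathbb EV_s\le\sum_{t=1}^T\mathbb E\big[\mathbf 1\{t\in\mathcal T_s\}\,\mathbb E_{t-1}c_t\big].$$
A reached stage has at most $s+1$ phases, and $\sum_{t\in I}1/n_t\le\log(eT)$ in each. By Lemma 4, for every $Y\in\mathcal X$ and $\varepsilon\in(0,m]$,
$$\mathbb EV_s\le\varepsilon\,\mathbb E\sum_{t\in\mathcal T_s}p_t+\frac{65K(s+1)\log(eT)}{\varepsilon}\,\pi_s .\tag{4.9}$$
Recall that $(s+1)\log(eT)\le J^2$ whenever $\pi_s>0$.

**Step 2: choose $\varepsilon$.** In each regime we find $B\ge L$ such that $\mathbb EV_s\le B\pi_s$ for all $s$.

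For part (ii), take any $Y$ and $\varepsilon=J\sqrt{K/T}$. If $\varepsilon>m$, then $\mathcal R_T(x)\le mT\le J\sqrt{KT}$ and (ii) already holds. Otherwise use $\mathbb E\sum_{t\in\mathcal T_s}p_t\le T\pi_s$ in (4.9). This gives $B=66J\sqrt{KT}$.

For part (iii), take $Y=X^\star$ and $\varepsilon=\Delta/2$. Assumptions 3 and 4 give
$$\mathbb E_{t-1}\langle b_t-X^\star,\hat\ell_t\rangle=\langle b_t-X^\star,\bar\ell\rangle\ge\Delta p_t.$$
By the tower property again, and the definition of $U_I$,
$$\Delta\,\mathbb E\sum_{t\in\mathcal T_s}p_t\le\mathbb E\sum_{t\in\mathcal T_s}\langle b_t-X^\star,\hat\ell_t\rangle\le\mathbb EV_s .$$
The first term on the right of (4.9) is therefore at most $\frac12\mathbb EV_s$, which is finite by Lemma 1. Rearranging yields
$$\mathbb EV_s\le\frac{260K(s+1)\log(eT)}{\Delta}\,\pi_s ,\tag{4.10}$$
so we may take $B=260J^2K/\Delta$. In both regimes $B\ge m\ge L$, since $K\ge m^2$ and $\Delta\le m$.

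**Step 3: sum over stages.** Stage $s+1$ is reached only if $V_s>R_s$. Hence
$$R_{s+1}\pi_{s+1}=2R_s\pi_{s+1}\le2\,\mathbb EV_s\le2B\pi_s .\tag{4.11}$$
Let $s_0$ be the first index with $R_{s_0}\ge4B$. Since $R_1=2L<4B$, we have $R_{s_0}<8B$. For $s\ge s_0$, (4.11) gives $R_{s+1}\pi_{s+1}\le\frac12R_s\pi_s$. Consequently,
$$\sum_sR_s\pi_s\le\sum_{s<s_0}R_s+2R_{s_0}\le3R_{s_0}\le24B .$$
By (4.8), $\mathcal R_T(x)\le96JB$ for every $x\in\mathcal P$. The two values of $B$ give (ii) and (iii). ∎

*Proof of Corollary 2.* We repeat Step 3 without replacing $s+1$ by $J$. Put $y_s=(s+1)R_s\pi_s$. From $R_s\pi_{s+1}\le\mathbb EV_s$ and (4.10),
$$y_{s+1}\le\frac{520(s+2)M}{R_s}\,y_s .$$
The fraction decreases with $s$. Let $s_0$ be the first index at which it is at most $1/2$. Since $M\ge L$, we have $s_0\ge2$, and minimality gives $2^{s_0}L=R_{s_0}<2080(s_0+1)M$. In particular, $s_0+1\le C\log(2M/L)$. As before,
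$$\sum_sy_s\le3(s_0+1)R_{s_0}\le C(s_0+1)^2M.$$
The first inequality in (4.8) finishes the proof. ∎

## 5 Discussion

The empirically best action disappears from the analysis in Lemma 2, because the charges do not depend on a comparator. The random phase boundaries disappear in (4.9), because the stage containing a round is known before that round is played. What remains is a calculation about one round and a geometric sum.

Independence is used only in Step 2, to obtain $\mathbb E_{t-1}\langle X-X^\star,\ell_t\rangle\ge\Delta$ for all $X\ne X^\star$. Theorem 1(iii) and Corollary 2 therefore hold for any non-anticipating losses with this conditional gap. Since the algorithm is unchanged, its limitations remain: it needs coverage, it enumerates the actions, and it protects the baseline only in expectation.

**Future work.** We do not claim that the remaining logarithms are optimal. It would be interesting to decide whether Duet needs the factor $(\log\log T)^2$ in Corollary 2, and whether an oracle-efficient learner can satisfy Lemmas 2 and 4.
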